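# MINIMAX RATES FOR ESTIMATORS OF FRÉCHET EXPECTATIONS ON AN UNKNOWN MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ independent points are drawn from a density, bounded above and below, on an unknown closed $d$-dimensional submanifold of class $\mathcal C^k$, with $d,k\ge2$. We show that the minimax risk for estimating a nondegenerate Fréchet expectation, such as the intrinsic mean or median, is $n^{-1/2}+n^{-(k-1)/d}\exp(-\Theta(\sqrt{\ln n}))$. The parametric rate is therefore attainable if and only if $d\le 2(k-1)$. In that range our estimator satisfies the same central limit theorem as the sample Fréchet expectation computed on the true manifold. For Lipschitz densities and $k\ge4$, the rate becomes $n^{-1/2}+n^{-k/d}$ up to logarithms, and the same estimator attains it. No assumption is made on the cut locus.

*Keywords:* Geometric inference; Fréchet expectation; geodesic distance; minimax rate; cut locus

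2020 Mathematics Subject Classification: Primary 62R30; Secondary 62G20; 62C20; 53C22

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ whose support is an unknown $d$-dimensional submanifold $M\subset\mathbb R^D$, with geodesic distance $d_M$. For $p\ge1$, the Fréchet expectation of order $p$ is

$$x^*=\arg\min_{x\in M}\Phi(x),\qquad \Phi(x)=\mathbb E\,d_M(x,X_1)^p .$$

It is the intrinsic mean for $p=2$ and the intrinsic median for $p=1$. We ask how accurately $x^*$ can be recovered from the sample alone, and when ignorance of $M$ costs nothing.

When $M$ is known and the minimum is nondegenerate, the rate is $n^{-1/2}$, and central limit theorems are available [6, 10]. The case of an unknown $M$ was studied by Aaron and Bodart [3]. They replaced $d_M$ by the neighbourhood graph distance of [17] and obtained the rate $(\ln n/n)^{\min(1/4,1/(3d))}$ on $\mathcal C^2$ manifolds. A manifold mean had been estimated in [7] under an assumption of isometry to a Euclidean domain. More recently, McPherson and Maggioni [16] analysed an algorithm for computing the sample mean when new points of $M$ can be drawn adaptively. None of these works determines the optimal rate.

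Distance estimation has progressed since [3]. The error $(\ln n/n)^{2/d}$ is attained on $\mathcal C^2$ manifolds in [4], and $(\ln n/n)^{k/d}$ on $\mathcal C^k$ manifolds in [1]. A uniform error $\delta$ in $\Phi$ moves its minimizer by $\mathcal O(\sqrt\delta)$. The best bound for $x^*$ that follows from these results is thus

$$n^{-1/2}+(\ln n/n)^{k/(2d)}.\tag{1.1}$$

We prove that the minimax rate is

$$n^{-1/2}+n^{-(k-1)/d}\exp\big(-\Theta(\sqrt{\ln n})\big)\tag{1.2}$$

(Theorem 2.2). For every $k\ge3$, the second term has a better exponent than in (1.1). For $k=2$, the lower bound shows that the exponent $1/d$ is optimal. When $d>2(k-1)$, the single point $x^*$ is thus harder to estimate, by a power of $n$, than the whole manifold and all its geodesic distances. This loss is caused by oscillations of the density: for $k\ge4$, a Lipschitz condition on the density restores the exponent $k/d$ (Theorem 2.3). The last factor in (1.2) decides the critical case $d=2(k-1)$, which includes $\mathcal C^2$ surfaces. There, as for smaller $d$, one can do asymptotically as well as the sample Fréchet expectation on the true manifold (Theorem 2.4).

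The upper bounds rest on a stability theorem for the Fréchet function under changes of the metric (Theorem 2.1). Individual shortest paths may jump under such a change, but we show that they are Lipschitz stable on average. The lower bound uses a density that oscillates across the geodesics issuing from $x^*$, in resonance with small undetectable ridges of $M$.

Several tools are borrowed. Semiconcavity is used in a related way in the stability theory of optimal transport [13]. Lemma 3.1 is a uniform version of a theorem of Itoh and Tanaka [12] and Li and Nirenberg [15]. Our preliminary estimate of $M$ is a local polynomial fit, as in [2], and its correction uses truncated Good–Toulmin weights [9]. The lower bound uses moment matching, as in [21]; a rough design density also serves to hide a signal in [5].

Section 2 contains the definitions and statements, first for geodesic distances and then for Fréchet expectations. All proofs are in Section 3.

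## 2. General framework and main results

We fix integers $2\le d<D$ and $k\ge2$, and a real number $p\ge1$. A *closed* manifold is compact, connected, and without boundary.

### 2.1. Perturbing geodesic distances

Let $S\subset\mathbb R^D$ be a closed $\mathcal C^\infty$ submanifold of dimension $d$, with volume element $dy$ and nearest point projection $\pi_S$. Fix finitely many charts, each parametrized by a neighbourhood of $[-3,3]^d$, such that the images of $(-1,1)^d$ cover $S$. Tensors are identified with their coefficients in these charts. We write $\partial^j$ for the array of derivatives of order $j$, and take uniform norms over $[-3,3]^d$. The distance of a Riemannian metric $g$ is denoted by $d_g$.

**Definition 2.1.** A metric $g$ on $S$ is *$K$-regular* if it is of class $\mathcal C^2$, $\|g\|_{\mathcal C^2}\le K$, and $g\ge I/K$. For two such metrics, put $\kappa=g_1-g_0$, $g_t=g_0+t\kappa$, and

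$$\varepsilon(g_0,g_1)=\|\kappa\|_\infty+\sup_\gamma\Big|\int\partial\kappa(\gamma(s))\,ds\Big| .$$

The supremum is over all unit speed geodesic arcs of the metrics $g_t$, $0\le t\le1$, that have length at most $1$ and lie in the cube $[-2,2]^d$ of a chart.

Clearly $\varepsilon(g_0,g_1)\le C\|\kappa\|_{\mathcal C^1}$, but cancellation along geodesics can make it much smaller.

**Theorem 2.1.** *Let $g_0,g_1$ be $K$-regular and let $\Delta=d_{g_1}^p-d_{g_0}^p$. There is a constant $C$, depending only on $S$, its charts, $K$, and $p$, such that the following hold for all distinct $x,x'\in S$, with $\rho=d_{g_0}(x,x')$.*

(i) *We have*
$$\int_S|\Delta(x,y)-\Delta(x',y)|\,dy\le C\varepsilon(g_0,g_1)\,\rho .$$

(ii) *If, in addition, $\|g_0\|_{\mathcal C^3},\|g_1\|_{\mathcal C^3}\le K$, and $f\colon S\to[0,K]$ is $K$-Lipschitz, then*
$$\Big|\int_S(\Delta(x,y)-\Delta(x',y))f(y)\,dy\Big|\le C\|\kappa\|_\infty\,\rho\ln(2+1/\rho).$$

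By (i), if a distribution has a bounded density and its Fréchet function for $g_0$ grows quadratically from its minimizer, then passing to $g_1$ moves the minimizer by $\mathcal O(\|g_1-g_0\|_{\mathcal C^1})$.

### 2.2. Estimating Fréchet expectations

**Definition 2.2.** Let $L\ge1$. The class $\mathcal M$ consists of the closed $d$-dimensional $\mathcal C^k$ submanifolds $M\subset\mathcal B(0,L)$ of $\mathbb R^D$ with the following property. For every $x\in M$, the set $M$ coincides in $\mathcal B(x,1/L)$ with the graph over $x+T_xM$ of a $\mathcal C^k$ map whose derivatives of orders $1,\dots,k$ are bounded by $L$.

The class $\mathcal P$ consists of the distributions $P$ that have a density $f$, with $1/L\le f\le L$, with respect to the volume of some $M\in\mathcal M$, and for which some $x^*=x^*(P)\in M$ satisfies

$$\Phi(x)-\Phi(x^*)\ge L^{-1}d_M(x,x^*)^2\quad\text{for all }x\in M.\tag{2.1}$$

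The subclass $\mathcal P_{\rm Lip}$ is obtained by requiring $f$ to be $L$-Lipschitz.

Apart from (2.1), this is the usual model of [1, 2], with a single parameter for all the bounds. Condition (2.1) quantifies the nondegeneracy assumption (A) of [3], without requiring $\Phi$ to be twice differentiable. Some such condition is needed even when $M$ is known [11].

For a class $\mathcal Q$ of distributions, define

$$R_n(\mathcal Q)=\inf_{\hat x}\sup_{P\in\mathcal Q}\mathbb E\|\hat x-x^*(P)\|,$$

where the infimum is over all $\mathbb R^D$-valued estimators, possibly randomized. Our main result is the following.

**Theorem 2.2.** *Let $L\ge L_0(d,D,k,p)$. There are constants $c,C>0$ such that, for all large $n$,*

$$c\big(n^{-1/2}+n^{-(k-1)/d}e^{-C\sqrt{\ln n}}\big)\le R_n(\mathcal P)\le C\big(n^{-1/2}+n^{-(k-1)/d}e^{-c\sqrt{\ln n}}\big).$$

*In particular, $R_n(\mathcal P)=\mathcal O(n^{-1/2})$ if and only if $d\le2(k-1)$.*

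The upper bound holds for every $L$. It is attained by an estimator $\hat x_n$, constructed in Section 3.2, which uses only the sample and $d,D,k,p,L$. This estimator benefits automatically from a smoother density.

**Theorem 2.3.** *Let $k\ge4$ and $L\ge L_0(d,D,k,p)$. For all large $n$,*

$$c\big(n^{-1/2}+n^{-k/d}\big)\le R_n(\mathcal P_{\rm Lip})\le\sup_{P\in\mathcal P_{\rm Lip}}\mathbb E\|\hat x_n-x^*\|\le C\big(n^{-1/2}+n^{-k/d}(\ln n)^C\big).$$

Let $\bar x_n$ be a minimizer over $M$ of $\sum_{i\le n}d_M(x,X_i)^p$. Computing it requires knowledge of $M$.

**Theorem 2.4.** *Assume either that $P\in\mathcal P$ and $d\le2(k-1)$, or that $P\in\mathcal P_{\rm Lip}$, $k\ge4$, and $d<2k$. Suppose that $\Phi$ has a second order Taylor expansion at $x^*$, with Hessian $H$. Then $\sqrt n\,\|\hat x_n-\bar x_n\|\to0$ in probability, and*

$$\sqrt n\,(\hat x_n-x^*)\longrightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})\quad\text{in distribution}.$$

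*The limit is carried by $T_{x^*}M$, and $\Sigma$ is the covariance of $\zeta(X_1)$, where $\zeta(y)=\nabla_xd_M(x,y)^p|_{x=x^*}$.*

**Remark 2.1.** We do not identify the best constant in the exponential of Theorem 2.2, and we make no claim about the computational cost of $\hat x_n$.

## 3. Proofs of the results

The positive constants $c,C$ depend only on the fixed parameters and may change from line to line. We use two standard facts, both uniform over $K$-regular metrics $g$.

**(F1)** The geodesic flow is of class $\mathcal C^1$, and is Lipschitz on bounded sets of times and initial vectors. There is $\iota>0$ such that $\log_xy$ is a $\mathcal C^1$ function of $(x,y)$, with bounded derivative, on $\{d_g<3\iota\}$. This follows from the $\mathcal C^1$ bound on the Christoffel symbols.

**(F2)** The function $\Lambda=d_g^2/2$ is Lipschitz, and $y\mapsto\Lambda(x,y)-C|y|^2$ is concave in each chart. The latter follows by deforming the last part of a shortest path and bounding the second derivative of its energy. Moreover, $\Lambda$ is differentiable in either variable at $(x,y)$ exactly when the shortest path is unique. In that case $\nabla_x\Lambda=-\log_xy$ and $\nabla_y\Lambda=-\log_yx$ (see [20, Chapter 10]). For every $x$, this is so for almost every $y$.

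The next proposition replaces all assumptions on the cut locus.

**Proposition 3.1.** *Let $g$ be $K$-regular.*

(i) *For all $x,x'\in S$, we have $\int_S|\log_yx-\log_yx'|\,dy\le Cd_g(x,x')$.*

(ii) *For bounded $f$, the function $x\mapsto\int_Sd_g(x,y)^pf(y)\,dy$ is differentiable, and its derivative is $C\|f\|_\infty$-Lipschitz in each chart.*

*Proof.* (i) Let $y$ vary in a chart. By (F2), $\partial_y\Lambda(x,\cdot)$ has uniformly bounded variation. Indeed, the Hessian of a concave function is a semidefinite matrix of measures, and the mass of its trace is controlled by the Lipschitz constant. Hence, for every $x$ and $|w|\le1$,

$$\int_{[-1,1]^d}|\partial_y\Lambda(x,y+w)-\partial_y\Lambda(x,y)|\,dy\le C|w|.$$

The pair $(x,\log_xy)$ is obtained from $(y,\partial_y\Lambda(x,y))$ by running the geodesic flow backwards for unit time. This map is Lipschitz, so

$$\int_{[-1,1]^d}|\log_x(y+w)-\log_xy|\,dy\le C|w|\quad\text{for every }x.\tag{3.1}$$

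Let $(x_s)_{0\le s\le1}$ be a shortest path from $x$ to $x'$, and put $F(y)=\Lambda(x',y)-\Lambda(x,y)$. By (F2) and Fubini's theorem, $F(y)=-\int_0^1\langle\log_{x_s}y,\dot x_s\rangle\,ds$ for almost every $y$. Then (3.1) gives

$$\int_{[-1,1]^d}|F(y+w)-F(y)|\,dy\le C|w|\,d_g(x,x').$$

Divide by $|w|$ and let $w\to0$ along each axis. Since $F$ is Lipschitz and $\nabla F(y)=\log_yx-\log_yx'$ almost everywhere, summing over the charts proves (i).

(ii) By dominated convergence we may differentiate under the integral. It remains to bound $\int|\partial_xd_g^p(x,y)-\partial_xd_g^p(x',y)|\,dy$ by $C|x-x'|$ when the segment $[x,x']$ has length less than $\iota$.

Where $d_g(x,y)\ge2\iota$, (F1) bounds the integrand by $C|\log_yx-\log_yx'|$, and (i) applies. For the other $y$, integrate the bound $|\partial_x^2d_g^p|\le Cd_g^{p-2}$ along the segment. This bound is integrable in $y$, because $p\ge1$ and $d\ge2$. □

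### 3.1. Proof of Theorem 2.1

*Part* (i). The function $t\mapsto d_{g_t}(x,y)^2$ is a minimum of energies that are affine in $t$. It is Lipschitz, and its derivative, where it exists, is that of the energy of any minimizing curve. Thus, for almost every $y$,

$$\Delta(x,y)=\int_0^1G_t(y,\log^{g_t}_yx)\,dt,\tag{3.2}$$

where, for the unit speed $g_t$-geodesic $\gamma$ leaving $y$ in direction $\theta$,

$$G_t(y,r\theta)=\tfrac p2r^{p-1}I(r,\theta),\qquad I(r,\theta)=\int_0^r\kappa(\dot\gamma,\dot\gamma)\,ds .$$

Write $\varepsilon=\varepsilon(g_0,g_1)$. We claim that $G_t(y,\cdot)$ is $C\varepsilon$-Lipschitz on the ball whose radius is the diameter of $S$. Clearly $|\partial_rG_t|\le C\varepsilon$.

For the angular derivative, let $Y=\partial_\theta\gamma$. By (F1), $|\dot Y|\le C$ and $|Y|\le Cr$. Cut $\gamma$ into a bounded number of arcs as in Definition 2.1. On each arc, the contribution to $\partial_\theta I$ is

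$$\int\big(\partial_l\kappa_{ij}(\gamma)\,Y^l\dot\gamma^i\dot\gamma^j+2\kappa_{ij}(\gamma)\,\dot Y^i\dot\gamma^j\big)\,ds .$$

The second term contributes at most $C\varepsilon r$. In the first, a primitive of $\partial_l\kappa_{ij}(\gamma(s))$ is bounded by $\varepsilon$, while $Y^l\dot\gamma^i\dot\gamma^j$ has supremum and total variation at most $Cr$. Integration by parts gives $|\partial_\theta I|\le C\varepsilon r$. Hence $r^{-1}|\partial_\theta G_t|\le C\varepsilon$, which proves the claim. Part (i) now follows from (3.2) and Proposition 3.1(i), applied to each $g_t$.

*Part* (ii). For a unit tangent vector $\theta$, let $\tau(\theta)$ be the cut time of the geodesic $\gamma_\theta$. We need to control $\tau$ uniformly in the metric and in the base point.

**Lemma 3.1.** *If $g$ is $K$-regular and $\|g\|_{\mathcal C^3}\le K$, then $\tau$ is $C$-Lipschitz on the unit tangent bundle.*

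*Proof.* Let $\theta,\theta'$ be at a small distance $a>0$, with geodesics $\gamma,\gamma'$, and take $T\in(\tau(\theta),\tau(\theta)+1)$. Let $\sigma\colon[0,T]\to S$ be a constant speed shortest path with the same endpoints as $\gamma|_{[0,T]}$. Put $w=\dot\gamma(T)-\dot\sigma(T)$ and $\delta=|w|_g>0$. By (F1), $\|\sigma-\gamma\|_{\mathcal C^1}\le C\delta$.

For small $t>0$, follow $\sigma$ and then $\gamma|_{[T,T+t]}$. This broken geodesic has less energy than $\gamma|_{[0,T+t]}$. In a chart, vary it in the direction $(1-|s-T|/t)_+\,w$. The first derivative of the energy is $-\delta^2$, and the second is at most $C\delta^2/t$. A step of size $ct$ therefore produces a curve in $S$, which we write in $\mathbb R^D$ as $\gamma+\xi$, such that $\xi$ vanishes at $0$ and $T+t$, and

$$\|\xi\|_\infty+\|\dot\xi\|_\infty\le C\delta,\qquad E(\gamma+\xi)-E(\gamma)\le-ct\delta^2.$$

Extend the energy $E$ to curves in $\mathbb R^D$ using the tensor $\pi_S^*g$, multiplied by a smooth cutoff equal to $1$ near $S$. The Lagrangian is of class $\mathcal C^3$. Both $\gamma$ and $\gamma'$ are critical points for fixed endpoints, and $\|\gamma-\gamma'\|_{\mathcal C^1}\le Ca$. Comparing the second order Taylor remainders at these two curves gives

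$$E(\gamma'+\xi)-E(\gamma')\le-ct\delta^2+Ca\delta^2 .$$

This is negative for $t=C'a$. The curve $\gamma'+\xi$ lies within $Ca$ of $S$, so its projection on $S$ has the same energy. Hence $\gamma'$ is not minimizing on $[0,T+t]$. Letting $T\downarrow\tau(\theta)$ gives $\tau(\theta')\le\tau(\theta)+C'a$. □

Fix $t$ and work with $g=g_t$. Let $f_t$ be the density of $f\,dy$ with respect to ${\rm vol}_g$; it is bounded and Lipschitz. Write the volume element in polar coordinates about $x$ as $s^{d-1}J(\theta,s)\,ds\,d\theta$. By Fubini's theorem,

$$\int_SG_t(y,\log_yx)f(y)\,dy=\int_S\langle\kappa(z),\Xi(x,z)\rangle\,d{\rm vol}_g(z).\tag{3.3}$$

Here $\Xi(x,z)=0$ if $z$ is a cut point of $x$, and, for $z=\gamma_\theta(s)$ with $0<s<\tau=\tau(\theta)$,

$$\Xi(x,z)=s^{1-d}\frac{V}{J}\,\dot\gamma_\theta(s)\otimes\dot\gamma_\theta(s),\qquad V(\theta,s)=\frac p2\int_s^\tau r^{p+d-2}f_t(\gamma_\theta(r))J(\theta,r)\,dr .$$

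Let $\lambda$ be the smallest singular value of the differential of $\exp_x$ at $s\theta$. We claim that

$$J(\theta,s)+\tau-s\le C\lambda.\tag{3.4}$$

The bound on $J$ holds because all singular values are bounded above. The bound on $\tau-s$ is clear for $s\le\iota$, since then $\lambda\ge c$.

For $s>\iota$, the function $d_g(x,\cdot)+d_g(\cdot,\gamma_\theta(\tau))$ is minimal at $z$. By (F2), the Hessian of $d_g(x,\cdot)$ at $z$ then lies between $-C/(\tau-s)$ and $C$. A normal Jacobi field with $Y(0)=0$ therefore satisfies $|Y'(s)|\le C|Y(s)|/(\tau-s)$. Since $|Y'(0)|\le C(|Y(s)|+|Y'(s)|)$, we get $|Y(s)|\ge c(\tau-s)|Y'(0)|$. This proves (3.4).

As $g$ is bounded in $\mathcal C^3$, the function $J$ is uniformly Lipschitz, also with respect to the base point. Bishop's comparison theorem gives $J(\theta,r)\le CJ(\theta,s)$ for $s\le r\le\tau$. Hence $V\le C(\tau-s)J$. By Lemma 3.1, the local Lipschitz constant of $V$ in $(\theta,s)$ is at most $C(J+\tau-s)$. By (3.4), that of $(V/J)\,\dot\gamma_\theta\otimes\dot\gamma_\theta$ is at most $C\lambda/J$.

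At fixed $z$, implicit differentiation gives $|\partial_xs|\le C$ and $|\partial_x\theta|\le C/(s\lambda)$. So, off the cut locus,

$$|\Xi|\le C(\tau-s)s^{1-d},\qquad|\partial_x\Xi|\le Cs^{-d}/J,\tag{3.5}$$

the latter in the sense of local Lipschitz constants.

The first bound shows that $\Xi$ tends to $0$ at the cut locus. If $d_g(x,z)\ge2d_g(x,x')$, we may therefore bound $|\Xi(x,z)-\Xi(x',z)|$ by integrating the second bound along a shortest path from $x$ to $x'$, omitting the cut points of $z$. Integration in $z$, in polar coordinates about the moving point, gives at most $C\rho\int_{c\rho}^Cds/s$. The remaining $z$ contribute at most $C\rho$, by the first bound in (3.5). Consequently

$$\int_S|\Xi(x,z)-\Xi(x',z)|\,d{\rm vol}_g(z)\le C\rho\ln(2+1/\rho).$$

With (3.2) and (3.3), this proves (ii). □

### 3.2. Proof of Theorem 2.2: the upper bound

Split the sample into three blocks of size $N=\lfloor n/\ln n\rfloor$ and a fourth block of size $n'=n-3N$. For a small constant $c_0>0$ to be chosen, set

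$$h=\big((\ln n)^3/n\big)^{1/d},\qquad\eta=e^{-c_0\sqrt{\ln n}},\qquad\epsilon_n=\eta^{1/4}h^{k-1}.$$

An event has *overwhelming probability* if its complement has probability $\mathcal O(n^{-A})$ for every $A$, uniformly over $\mathcal P$. Each step is analysed conditionally on the earlier blocks, on the event that the earlier steps succeeded. If a step cannot be carried out, we set $\hat x_n=0$.

**Step 1: a reference manifold.** By [8, Theorem 4.18], the members of $\mathcal M$ have reach at least $1/(2L)$. Each is a $\mathcal C^2$ limit of $\mathcal C^\infty$ manifolds of reach at least $1/(4L)$. Since $\mathcal M$ is totally bounded in the Hausdorff distance, for any $\delta>0$ there is a finite list of such smooth manifolds that comes within $\delta$ of every $M\in\mathcal M$.

Fix $\delta$ small, and suppose that a listed $S$ is within $3\delta$ of $M$. The reach bounds imply that their tangent spaces at nearby points are close, and that short chords of $M$ are almost tangent to $S$. Thus $\pi_S|_M$ is an injective local diffeomorphism, hence a diffeomorphism onto $S$. Its inverse $\psi_0$ is uniformly bi-Lipschitz, and $\|\psi_0\|_{\mathcal C^k}\le C$ by the inverse function theorem.

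Choose the listed $S$ closest to the first block in the Hausdorff distance. With overwhelming probability this block is $\delta$-dense in $M$, and then $S$ is within $3\delta$ of $M$. As the list is finite, constants may depend on $S$.

**Step 2: a preliminary metric.** The second block gives the exact values of $\psi_0$ at the points $\pi_S(X_i)$. For any fixed $c>0$, these points are $ch$-dense with overwhelming probability. Take a smooth partition of unity $(\chi_a)$, subordinate to chart balls of radius $h$ with bounded overlap, such that $|\partial^j\chi_a|\le C_jh^{-j}$. On each ball, fit a polynomial $q_a$ of degree less than $k$ by minimizing the largest residual.

At the design points, $q_a$ is within $Ch^k$ of the Taylor polynomial of $\psi_0$. Markov's inequality for polynomials extends this bound to the ball, with a factor $h^{-j}$ for derivatives of order $j$. Therefore $\hat\psi=\sum_a\chi_aq_a$ satisfies

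$$|\partial^j(\hat\psi-\psi_0)|\le Ch^{k-j}\quad(0\le j\le k),\qquad|\partial^j\hat\psi|\le C_jh^{2-j}\quad(j\ge2).\tag{3.6}$$

For $j>k$, the second bound follows by writing locally $\hat\psi=q_{a_0}+\sum_a\chi_a(q_a-q_{a_0})$. In particular, $\hat\psi$ embeds $S$ as a manifold $\hat M$ whose reach is bounded below.

We next write $M$ as a normal graph over $\hat M$. Near $\hat M$, let $R=\hat\psi^{-1}\circ\pi_{\hat M}$. The point $z=R(x)$ solves $\partial\hat\psi(z)^\top(x-\hat\psi(z))=0$, so implicit differentiation and (3.6) give $|\partial^jR|\le C_jh^{1-j}$ for $j\ge1$. Put $w=\psi_0-\hat\psi$ and $\vartheta=R\circ\psi_0$. In charts,

$$\vartheta-{\rm id}=\int_0^1\partial R(\hat\psi+tw)\,w\,dt,\qquad\hat\psi\circ\vartheta-\hat\psi=\int_0^1\partial\hat\psi\big({\rm id}+t(\vartheta-{\rm id})\big)(\vartheta-{\rm id})\,dt .$$

By Leibniz's rule, the derivatives of order $j\le k$ of both expressions are $\mathcal O(h^{k-j})$. Thus $\vartheta$ is a diffeomorphism whose inverse is bounded in $\mathcal C^k$. The map $\psi=\psi_0\circ\vartheta^{-1}$ parametrizes $M$, the field $v=\psi-\hat\psi$ is normal to $\hat M$, and

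$$|\partial^jv|\le Ch^{k-j}\qquad(0\le j\le k).$$

For each later observation we can compute $Z_i=R(X_i)=\psi^{-1}(X_i)$ and $v(Z_i)=X_i-\hat\psi(Z_i)$. The density of $Z_i$ is bounded above and below.

Let $g$ and $\hat g$ be the metrics induced on $S$ by $\psi$ and $\hat\psi$. Differentiating the identity $\langle\partial_i\hat\psi,v\rangle=0$ shows that $a=g-\hat g$ satisfies

$$a_{il}=-2\langle\partial_i\partial_l\hat\psi,v\rangle+\langle\partial_iv,\partial_lv\rangle,\qquad|\partial^ja|\le Ch^{k-j}\quad(0\le j\le k-1).\tag{3.7}$$

**Step 3: correcting the metric along segments.** We now estimate the averages of $a$ along short segments with an error much smaller than $h^k$. Retain a Poisson number, of mean $N/2$, of observations from the third block. There are enough observations with overwhelming probability, so we may treat the retained $Z_i$ as a Poisson process.

In each chart, take a grid of half-open cubes $Q$ of side $b=\eta h$. In every cube, place disjoint balls $B_0,\dots,B_d$ of radius $cb$ at the vertices of a simplex of fixed shape and of size proportional to $b$. Take $c$ so small that any choice of $z_i\in B_i$ forms a uniformly nondegenerate simplex. The counts $N_i$ in these balls are independent Poisson variables, with means $\lambda_i$ comparable to $\lambda=Nb^d\asymp\eta^d(\ln n)^2$.

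If all $N_i$ are positive, let $z_i$ be the first observation in $B_i$. Define $\hat a_Q$ by the formula in (3.7) at $z_0$, with $\partial v$ replaced by the gradient of the affine interpolant of $v$ at $z_0,\dots,z_d$. This gradient has error at most $Cbh^{k-2}$, so

$$|\hat a_Q-a(z)|\le C\eta h^k\quad\text{for all }z\in Q.\tag{3.8}$$

If some $N_i$ vanishes, put $\hat a_Q=0$.

Most cubes are empty, and the occupied ones are selected according to the unknown density. To remove this bias, put

$$T=\frac{C_1\ln(1/\eta)}\lambda,\qquad m=\lceil C_2\ln(1/\eta)\rceil,\qquad W_Q=\prod_{i=0}^d\big(1-(1-T)^{N_i}\big)\mathbf 1_{\{N_i\le m\}} .$$

Choose $C_1$ and then $C_2$ so that $T\lambda_i\ge\ln(1/\eta)$ and $m\ge e^2T\lambda_i$. Without the indicator, the $i$th factor has mean $1-e^{-T\lambda_i}$. The indicator changes this mean by at most $\sum_{j>m}(T\lambda_i)^j/j!\le\sum_{j>m}e^{-j}\le\eta$. Also, $1\le T\le C\eta^{-d}$ for large $n$. Hence, if $c_0$ is small enough,

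$$|\mathbb EW_Q-1|\le C\eta,\qquad|W_Q|\le T^{m(d+1)}\le n^{Cc_0^2}\le h^{-1/12}.$$

The weight $W_Q$ vanishes unless all counts are positive. Given positive counts, the law of $(z_0,\dots,z_d)$ does not depend on their values. By (3.8), the field $a^\circ=\sum_QW_Q\hat a_Q\mathbf 1_Q$ therefore satisfies $|\mathbb Ea^\circ-a|\le C\eta h^k$ on $[-5/2,5/2]^d$.

By a *segment* we mean a straight segment $\sigma\subset[-5/2,5/2]^d$ of length $\ell=h^{2/3}$ in a chart. Let $\langle\cdot\rangle_\sigma$ denote the average over $\sigma$. Then $\langle a^\circ\rangle_\sigma$ is a convex combination of independent variables bounded by $Ch^{k-1/12}$, with coefficients at most $Cb/\ell\le Ch^{1/3}$. Hoeffding's inequality gives

$$\mathbb P\big(|\langle a^\circ-a\rangle_\sigma|>C\eta h^k\big)\le C\exp(-c\eta^2h^{-1/6}).$$

Fix an $h^2$-net of the set of segments, of cardinality polynomial in $n$. Consider the symmetric $\mathcal C^{k-1}$ tensors $\tilde a$ on $S$ such that

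$$\|\partial^j\tilde a\|_\infty<C_3h^{k-j}\quad(0\le j\le k-1),\qquad|\langle\tilde a-a^\circ\rangle_\sigma|<C_3\eta h^k\quad\text{for all }\sigma\text{ in the net}.$$

For $C_3$ large, this open set contains $a$ with overwhelming probability. Select its first element in a fixed countable dense family, and put $\tilde g=\hat g+\tilde a$. Then $\kappa=\tilde g-g$ satisfies

$$|\partial^j\kappa|\le Ch^{k-j}\quad(0\le j\le k-1),\qquad|\langle\kappa\rangle_\sigma|\le C\eta h^k\quad\text{for every segment }\sigma.\tag{3.9}$$

**Step 4: from segments to geodesics.** Suppose that a function $F$ satisfies $|F|\le A$, $|\partial F|\le A/h$, and $|\langle F\rangle_\sigma|\le A\sqrt\eta$ for all segments in $[-9/4,9/4]^d$. Let $\gamma$ be a curve of bounded length in $[-2,2]^d$, with bounded acceleration and with speed bounded above and below. Let $q$ be a bounded Lipschitz weight. Then

$$\Big|\int F(\gamma(s))q(s)\,ds\Big|\le CA\big(\sqrt\eta+\ell^2/h+\ell\big)\le CA\sqrt\eta.\tag{3.10}$$

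To see this, pass to Euclidean arc length and cut $\gamma$ into pieces of length $\ell$ and one shorter remainder. Each piece lies within $C\ell^2$ of a tangent segment, and the weight varies on it by at most $C\ell$.

Suppose that $k\ge3$. Then $g$ and $\tilde g$ are $K$-regular for a fixed $K$. Compare a segment with its translate by $\sqrt\eta\,h$ along an axis. Taylor's formula and (3.9) give $|\langle\partial\kappa\rangle_\sigma|\le C\sqrt\eta\,h^{k-1}$. By (3.10) with $F=\partial\kappa$, we obtain $\varepsilon(g,\tilde g)\le C\sqrt\eta\,h^{k-1}$, and Theorem 2.1(i) applies.

Suppose that $k=2$. Both metrics are bounded in $\mathcal C^1$, so their shortest paths solve the geodesic equation and have bounded acceleration. Along a unit speed shortest path of either metric, the two lengths differ by $\pm\frac12\int\kappa(\dot\gamma,\dot\gamma)\,ds+\mathcal O(h^4)$. By (3.10) with $F=\kappa_{ij}$ and $q=\dot\gamma^i\dot\gamma^j$, we obtain $\|d_{\tilde g}-d_g\|_\infty\le C\sqrt\eta\,h^2=C\epsilon_n^2$.

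Let $\Delta=d_{\tilde g}^p-d_g^p$, $z^*=\psi^{-1}(x^*)$, and $\rho(z)=d_g(z,z^*)$. For a new observation $Z$, we have shown that

$$\mathbb E|\Delta(z,Z)-\Delta(z^*,Z)|\le\begin{cases}C\epsilon_n\rho(z),&k\ge3,\\ C\epsilon_n^2,&k=2.\end{cases}\tag{3.11}$$

In both cases,

$$\big|\mathbb E[\Delta(z,Z)-\Delta(z^*,Z)]\big|\le C\big(\epsilon_n\rho(z)+\epsilon_n^2\big).\tag{3.12}$$

**Step 5: the estimator.** Let $\tilde F_n(z)$ be the average of $d_{\tilde g}(z,Z_i)^p$ over the fourth block, and let $\hat z$ be a measurable minimizer. Define $\hat x_n$ as the projection of $\hat\psi(\hat z)$ on the closed ball of radius $L$. Then

$$\|\hat x_n-x^*\|\le\rho(\hat z)+Ch^k.\tag{3.13}$$

By Hoeffding's inequality, $U=\tilde F_n-\mathbb E\tilde F_n$ has sub-Gaussian increments for the distance $Cd_g/\sqrt n$. A ball of radius $r$ is covered by $C(r/s)^d$ balls of radius $s\le r$. Dudley's inequality [19, Theorem 8.1.6] thus gives, for all $z_0\in S$ and $r,t>0$,

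$$\mathbb P\Big(\sup_{d_g(z,z_0)\le r}|U(z)-U(z_0)|>\frac{Cr(1+t)}{\sqrt n}\Big)\le2e^{-t^2}.\tag{3.14}$$

Let $r\ge C(\epsilon_n+n^{-1/2})$, with $C$ large. By (2.1) and (3.12), $\mathbb E\tilde F_n(z)-\mathbb E\tilde F_n(z^*)\ge r^2/(2L)$ whenever $r<\rho(z)\le2r$. The point $\hat z$ can lie in this shell only if $U$ oscillates by at least $r^2/(2L)$ on $\{\rho\le2r\}$. Applying (3.14) and summing over dyadic shells, we get

$$\mathbb P(\rho(\hat z)>r)\le Ce^{-cnr^2}.\tag{3.15}$$

Integrate this bound and use (3.13). The exceptional events are negligible because the loss is bounded. The risk is therefore at most $C(n^{-1/2}+\epsilon_n)$, and $\epsilon_n\le n^{-(k-1)/d}e^{-c\sqrt{\ln n}}$ for large $n$. □

### 3.3. Proof of Theorem 2.2: the lower bound

The notation of Section 3.2 is not used in this subsection.

**Step 1: the base model.** Let $\varphi$ be smooth, convex, nonnegative, and zero exactly on $(-\infty,1]$. Put

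$$M_0=\{(s,t,z')\in\mathbb R^2\times\mathbb R^{d-1}:s^2+t^2+\varphi(|z'|^2)=1\}\subset\mathbb R^D,$$

with induced metric $g_0$. The map $z=(z_1,z')\mapsto(\cos z_1,\sin z_1,z')$ identifies the Euclidean unit ball with a flat patch of $M_0$. The symmetry $z\mapsto-z$ extends to an isometry of $M_0$.

Let $r=1/10$ and $B=\{|z|<r\}$. Fix a smooth even probability density $q_0$, supported in $B$ and equal to a positive constant on $\frac34B$. Let $\mu_0=\epsilon_0\,{\rm Unif}(M_0)+(1-\epsilon_0)q_0\,dz$.

**Lemma 3.2.** *One can choose $\epsilon_0>0$ so that the following holds. Let $g$ be close enough to $g_0$ in $\mathcal C^2$, and let $q\mu_0$ be a probability measure with $1/2\le q\le3/2$. Then its Fréchet function $\Phi$ for $g$ has a unique minimizer $x^*\in2B$, satisfies (2.1) with a uniform constant, and, in coordinates,*

$$c|x-x^*|\le|\nabla\Phi(x)|\le C|x-x^*|\qquad(x\in2B).\tag{3.16}$$

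*Proof.* Shortest paths between points of $2B$ stay in the patch. As $g\to g_0$ in $\mathcal C^2$, the map $(x,v)\mapsto\exp_xv$ tends to $x+v$ in $\mathcal C^1$, for $x\in2B$ and $|v|\le5r$. Hence $\log_xy\to y-x$ in $\mathcal C^1$, and, uniformly over distinct $x,y\in2B$,

$$\partial_x^2d_g(x,y)^p=\partial_x^2|x-y|^p+o(1)|x-y|^{p-2}.$$

Now $\partial^2|w|^p\ge p|w|^{p-2}(I-ww^\top/|w|^2)$. Since $d\ge2$, the function $\Phi_B(x)=\int d_g(x,y)^pq(y)q_0(y)\,dy$ therefore has distributional Hessian between $cI$ and $CI$ on $2B$.

If $x\notin2B$ and $y\in B$, then $d_g(x,y)\ge r-o(1)$, while $d_g(0,y)\le|y|+o(1)$. So $\Phi_B(x)\ge\Phi_B(0)+c$ outside $2B$.

By Proposition 3.1(ii), the uniform component of $\mu_0$ adds a function whose $\mathcal C^{1,1}$ norm is $\mathcal O(\epsilon_0)$. For small $\epsilon_0$, both properties of $\Phi_B$ pass to $\Phi$, and they imply the lemma. □

First take $g=g_0$. For $q=1$, symmetry gives $x^*=0$. For $q=1+n^{-1/2}z_1\mathbf 1_B$, we have

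$$\partial_1\Phi(0)=-pn^{-1/2}\int_B|y|^{p-2}y_1^2\,d\mu_0(y),$$

so $|x^*|\ge cn^{-1/2}$ by (3.16). The $\chi^2$ divergence between these two distributions is at most $1/n$. Le Cam's two point bound gives $R_n(\mathcal P)\ge cn^{-1/2}$.

**Step 2: ridges and oscillations.** Set

$$m=\lceil\sqrt{\ln n}\,\rceil,\qquad b=(e^{-2m}/n)^{1/d},\qquad\eta=e^{-4m},\qquad\alpha=\eta b^{k-1}.$$

Then $\alpha\le\eta b$, and $b$ is eventually smaller than any fixed power of $\eta$. Let $\omega(z)=z_2/z_1$. This function is constant on rays from the origin.

Let $A$ be the closed ball of centre $(r/4)e_1$ and radius $r/100$. Take disjoint cubes $Q_j\subset A$ of side $b$, with centres $z^j$, whose number is of order $b^{-d}$. Let $Q_j'$ be the concentric cube of half the volume, and put $\beta_j=\mathbf 1_{Q_j'}-\mathbf 1_{Q_j\setminus Q_j'}$. Fix a smooth even $\phi\ge0$ with $\phi(0)=1$ such that $\phi_j=\phi((\cdot-z^j)/b)$ is supported inside $Q_j'$.

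For signs $s_j\in\{-1,1\}$, define

$$u=\alpha b\sin(\omega/b)\sum_js_j\phi_j,\qquad\psi_s(z)=\big((1+u)\cos z_1,(1+u)\sin z_1,z'\big),\tag{3.17}$$

and extend $\psi_s$ by the identity to $M_0$. The induced metric is

$$g=g_0+(2u+u^2)\,dz_1^2+du\otimes du .$$

Since $\alpha\le b$, we have $|\partial^iu|+|\partial^i(g-g_0)|\le C_i\alpha b^{1-i}$ for every $i\ge0$. Thus $\|u\|_{\mathcal C^k}$ and $\|g-g_0\|_{\mathcal C^2}$ are $\mathcal O(\eta)$.

Fix a smooth function $0\le\chi\le1/4$, positive on $2A$ and supported in the ball of centre $(r/2)e_1$ and radius $r/10$. This ball is disjoint from $A$. The function

$$\varrho=b\,\partial_2\big(z_1\chi\sin(\omega/b)\big)=\chi\cos(\omega/b)+\mathcal O(b)$$

has integral zero. For $\xi_j\in[0,1]$ and $\nu\in\{0,1\}$, let $P_{s,\xi,\nu}$ be the image under $\psi_s$ of the probability measure

$$\Big(1+\frac12\sum_j\xi_j\beta_j+\nu\varrho\Big)\mu_0 .$$

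By Lemma 3.2, all these distributions belong to $\mathcal P$ when $L$ and $n$ are large. For given $(s,\xi)$, let $\Phi_\nu$ and $x_\nu$ be the Fréchet function and its minimizer, in coordinates.

**Step 3: the displacement of the expectation.** We first locate $x_0$. For the metric $g_0$ and the measure $\mu_0$, the gradient of the Fréchet function at $0$ vanishes. Each $\beta_j$ annihilates affine functions, so these perturbations together change it by $\mathcal O(b^2)$. By Theorem 2.1(i), replacing $g_0$ by $g$ changes it by $\mathcal O(\alpha)$. Then (3.16) gives

$$|x_0|\le C(\alpha+b^2)\le C\eta b .$$

Let $y\in\operatorname{supp}\chi$, and let $\gamma\colon[0,1]\to M_0$ be the shortest $g$-geodesic from $x_0$ to $y$. The Christoffel symbols satisfy $|\Gamma|\le C\alpha$ and $|\partial\Gamma|\le C\alpha/b$. Hence $\gamma(t)=ty+\mathcal O(\eta b)$ and $\dot\gamma(t)=y+\mathcal O(\eta b)$. Taylor's formula and the geodesic equation give

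$$\dot\gamma(0)=y-x_0+\int_0^1(1-t)\Gamma_{ty}(y,y)\,dt+\mathcal O(\eta\alpha).$$

From the expression for $g$,

$$\Gamma_z(y,y)=2y_1\langle y,\nabla u(z)\rangle e_1-y_1^2\nabla u(z)+\mathcal O(\eta\alpha).$$

The first term contributes only $\mathcal O(\alpha b)$, because $\int_0^1(1-t)\frac{d}{dt}u(ty)\,dt=\int_0^1u(ty)\,dt$. The metric is Euclidean near $x_0$, so $\nabla_xd_g^p=-p\,d_g^{p-2}\dot\gamma(0)$ there. Also $d_g(x_0,y)=|x_0-y|+\mathcal O(\alpha b)$. Thus, at $x=x_0$,

$$\nabla_xd_g(x,y)^p=\nabla_x|x-y|^p+p|y|^{p-2}y_1^2\int_0^1(1-t)\nabla u(ty)\,dt+\mathcal O(\eta\alpha).\tag{3.18}$$

Integrate (3.18) against $\varrho(y)\,dy$. Repeated integration by parts in $y_2$ shows that the first term contributes $\mathcal O(b^k)$, which is $\mathcal O(\eta\alpha)$. In the second term, substitute $z=ty$ and use $\omega(ty)=\omega(y)$. Up to $\mathcal O(\alpha b)$, this gives

$$\int\nabla u(z)\cos(\omega(z)/b)\,\Theta(z)\,dz,\qquad\Theta(z)=p|z|^{p-2}z_1^2\int_0^1(1-t)t^{-p-d}\chi(z/t)\,dt .$$

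The function $\Theta$ is smooth and positive near $A$, and does not depend on $n$. One more integration by parts, with (3.17), gives $\alpha\sum_js_jw_j+\mathcal O(\alpha b)$, where

$$w_j=\int\phi_j\sin^2(\omega/b)\,\Theta\,\nabla\omega\,dz .$$

On $A$, the derivative $\partial_2\omega=1/z_1$ lies between positive constants. Hence

$$|w_j|\le Cb^d,\qquad\langle w_j,e_2\rangle\ge cb^d.\tag{3.19}$$

Since $\nabla\Phi_0(x_0)=0$, the integral just computed equals $\nabla\Phi_1(x_0)$ up to a fixed positive factor. By (3.16), the distance between the two Fréchet expectations in $\mathbb R^D$ satisfies

$$\mathcal D:=\|\psi_s(x_1)-\psi_s(x_0)\|\asymp\alpha\Big|\sum_js_jw_j+\mathcal O(\eta)\Big|.\tag{3.20}$$

**Step 4: two priors.** Under each of two priors $\Pi_0$ and $\Pi_1$, let the pairs $(s_j,\xi_j)$ be independent, with $\xi_j=I_j/m$ and $I_j$ binomial with parameters $(m,1/2)$. Specify the laws of the signs by

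$$\mathbb E_0[s_j\mid I_j]=0,\qquad\mathbb E_1[s_j\mid I_j]=\frac{(-1)^{I_j}}{1+\xi_j/2}.$$

Then

$$\mathbb E_1s_j=2^{-m}\sum_{i=0}^m\binom mi\frac{(-1)^i\,2m}{2m+i}=2^{-m}\,2m\int_0^1t^{2m-1}(1-t)^m\,dt=2^{-m}\binom{3m}{m}^{-1}\ge16^{-m}.$$

By (3.19), the fluctuations of $\sum_js_jw_j$ are of order at most $b^{d/2}$ under either prior. Put $\delta_n=\alpha e^{-3m}$. Since $16<e^3$ and $\eta=e^{-4m}$, (3.20) shows that, in probability,

$$\mathcal D/\delta_n\to0\ \text{ under }\Pi_0,\qquad\mathcal D/\delta_n\to\infty\ \text{ under }\Pi_1.\tag{3.21}$$

Draw $(s,\xi)$ from a prior, and then draw two independent samples of size $n$, from $P_{s,\xi,0}$ and $P_{s,\xi,1}$. We claim that the total variation distance between the laws of these data under $\Pi_0$ and $\Pi_1$ tends to $0$.

The data are determined by their preimages in $M_0$, together with the signs $s_j$ of the occupied cubes $Q_j'$. The mass of each $Q_j$, and the distribution outside the cubes, do not depend on $(s,\xi)$. Condition on the assignment of observations to the $Q_j$ and on the observations outside them. Different cubes are then independent.

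Suppose that $Q_j$ contains $l\le m$ points. The likelihood of a configuration with no point in $Q_j'$ involves only the law of $\xi_j$, which is the same under both priors. A configuration with $i\ge1$ points in $Q_j'$ and revealed sign $\pm1$ has likelihood

$$b^{-dl}\,\mathbb E\Big[(1+\xi_j/2)^i(1-\xi_j/2)^{l-i}\,\frac{1\pm s_j}2\Big].$$

The difference between the two priors is a multiple of $\mathbb E[(-1)^{I_j}\mathsf p(I_j)]$, where $\mathsf p$ is a polynomial of degree $l-1<m$. This is an $m$th finite difference of $\mathsf p$, so it vanishes.

The two laws thus agree unless some cube contains more than $m$ points. The probability of that event is at most

$$Cb^{-d}(Cnb^d)^{m+1}\le Cn(Ce^{-2m})^m\longrightarrow0,$$

which proves the claim.

Suppose now that an estimator has error less than $\delta_n/4$ with probability at least $4/5$ under every $P\in\mathcal P$. Apply it to both samples, and decide for $\Pi_1$ when the two outputs are more than $\delta_n$ apart. By (3.21), the two error probabilities of this test sum to at most $4/5+o(1)$. For large $n$ this contradicts the claim. Hence

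$$R_n(\mathcal P)\ge\delta_n/20\ge n^{-(k-1)/d}e^{-C\sqrt{\ln n}}.$$

Together with Step 1, this proves the lower bound. □

**Remark 3.1.** Requiring $f$ to be continuous, as in [3], does not change the rate. The $\beta_j$ can be smoothed with an arbitrarily small $L^1$ error. This changes the laws of the samples, and by (3.16) the expectations, arbitrarily little.

### 3.4. Proof of Theorem 2.3

For $k\ge4$, the metrics $g$ and $\tilde g$ of Section 3.2 are bounded in $\mathcal C^3$, and $\|\tilde g-g\|_\infty\le Ch^k$. If $P\in\mathcal P_{\rm Lip}$, the density of $Z$ is uniformly Lipschitz. By Theorem 2.1(ii), the left side of (3.12) is at most $Ch^k\rho\ln(2+1/\rho)$, with $\rho=\rho(z)$. Treating $\rho\ge h^k$ and $\rho<h^k$ separately, we find that (3.12) holds with $h^k\ln n$ in place of $\epsilon_n$. Step 5 of Section 3.2 then gives the upper bound.

The lower bound $cn^{-1/2}$ follows as in Step 1 of Section 3.3, with $\mathbf 1_B$ replaced by a smooth even cutoff.

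For the other term, let $b=n^{-1/d}$ and deform $M_0$ as in (3.17), now with $u=b^k\phi(z/b)$. This function is bounded in $\mathcal C^k$, and the induced metric tends to $g_0$ in $\mathcal C^2$. By Lemma 3.2, both $\mu_0$ and its image belong to $\mathcal P_{\rm Lip}$. By symmetry and uniqueness, both Fréchet expectations have coordinate $0$, so they are $b^k$ apart in $\mathbb R^D$. The two samples can be coupled to coincide with probability at least $(1-Cb^d)^n\ge c$. Hence $R_n(\mathcal P_{\rm Lip})\ge cn^{-k/d}$. □

### 3.5. Proof of Theorem 2.4

We use the following form of [18, Theorem 5.23]. Let a loss be uniformly Lipschitz in a finite-dimensional parameter, and almost surely differentiable at the population minimizer, with gradient $\zeta$. Assume that the population risk has a second order expansion there, with invertible Hessian $H$. Then every consistent estimator that minimizes the empirical risk up to $o_P(1/n)$ differs from the population minimizer by

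$$-\frac1n\sum_{i\le n}H^{-1}\zeta(X_i)+o_P(n^{-1/2}).\tag{3.22}$$

We work in the chart of $M$ given by orthogonal projection on $T_{x^*}M$. The matrix $H$ is positive definite by (2.1).

For $k\ge3$, almost sure differentiability follows from (F2). For $k=2$ we use minimality, as in [14]. If $\theta$ is the initial direction of a shortest path from $x^*$ to $y\ne x^*$, the first variation formula gives

$$d_M(x^*+w,y)\le d_M(x^*,y)-\langle\theta,w\rangle+o(|w|),$$

with equality when $\theta$ is unique. If $\theta$ were nonunique with positive probability, Fatou's lemma would give $\Phi(x^*+tw)+\Phi(x^*-tw)<2\Phi(x^*)$ for some coordinate vector $w$ and small $t>0$. This is impossible.

Return to the notation of Section 3.2, and condition on the first three blocks. Let $F_n$ be the average of $d_g(\cdot,Z_i)^p$ over the fourth block, and let $\bar z$ minimize it. In both cases of the theorem, (3.12) holds with a sequence that is $o(n^{-1/2})$. So (3.15), and its analogue for $F_n$, show that $\rho(\hat z)$ and $\rho(\bar z)$ are $\mathcal O_P(n^{-1/2})$.

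Put $V_n(z)=(\tilde F_n-F_n)(z)-(\tilde F_n-F_n)(z^*)$. Then

$$0\le F_n(\hat z)-F_n(\bar z)\le V_n(\bar z)-V_n(\hat z).\tag{3.23}$$

Fix $A>0$ and let $r=An^{-1/2}$. Uniformly on $\{\rho\le r\}$, (3.12) gives $\mathbb EV_n(z)=o(1/n)$. The summands of $V_n(z)$ are bounded by $Cr$, and by (3.11) they have $L^1$ norm $o(r)$. Hence $\operatorname{Var}V_n(z)=o(n^{-2})$.

Cover $\{\rho\le r\}$ by $C\delta^{-d}$ balls of radius $\delta r$. At their centres, $nV_n\to0$ in probability. The bound (3.14) also applies to $V_n-\mathbb EV_n$. It shows that the largest oscillation of this process on these balls has mean at most $CA\delta\sqrt{\ln(1/\delta)}/n$. Letting $n\to\infty$ and then $\delta\to0$, we obtain $\sup_{\rho\le r}|V_n|=o_P(1/n)$.

Since $A$ is arbitrary, (3.23) shows that $\psi(\hat z)$ minimizes the true empirical Fréchet function of the fourth block up to $o_P(1/n)$. Thus (3.22) applies to $\psi(\hat z)$ with that block, and to $\bar x_n$ with the whole sample. As $n'/n\to1$, the two expansions differ by $o_P(n^{-1/2})$.

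Finally, the components of $\psi(\hat z)-x^*$ and $\bar x_n-x^*$ normal to $T_{x^*}M$ are $\mathcal O_P(1/n)$, and $\|\hat x_n-\psi(\hat z)\|\le Ch^k=o(n^{-1/2})$. This gives the first assertion. The second follows from (3.22) and the central limit theorem. □

## References

[1] Aamari, E., Berenfeld, C. and Levrard, C. (2023). Optimal reach estimation and metric learning. *Ann. Statist.* **51**, 1086–1108.

[2] Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* **47**, 177–204.

[3] Aaron, C. and Bodart, O. (2018). Convergence rates for estimators of geodesic distances and Fréchet expectations. *J. Appl. Prob.* **55**, 1001–1013.

[4] Arias-Castro, E. and Chau, P. A. (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

[5] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

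[6] Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* **33**, 1225–1259.

[7] Chen, D. and Müller, H.-G. (2012). Nonlinear manifold representations for functional data. *Ann. Statist.* **40**, 1–29.

[8] Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* **93**, 418–491.

[9] Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45–63.

[10] Hotz, T., Le, H. and Wood, A. T. A. (2022). Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. arXiv:2210.17191.

[11] Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

[12] Itoh, J. and Tanaka, M. (2001). The Lipschitz continuity of the distance function to the cut locus. *Trans. Amer. Math. Soc.* **353**, 21–40.

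[13] Kitagawa, J., Letrouit, C. and Mérigot, Q. (2025). Stability of optimal transport maps on Riemannian manifolds. arXiv:2504.05412.

[14] Le, H. and Barden, D. (2014). On the measure of the cut locus of a Fréchet mean. *Bull. London Math. Soc.* **46**, 698–708.

[15] Li, Y. Y. and Nirenberg, L. (2005). The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton–Jacobi equations. *Comm. Pure Appl. Math.* **58**, 85–146.

[16] McPherson, I. and Maggioni, M. (2026). Computing Fréchet means on unknown submanifolds of Riemannian manifolds. arXiv:2610.22592.

[17] Tenenbaum, J. B., de Silva, V. and Langford, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. *Science* **290**, 2319–2323.

[18] Van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[19] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

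[20] Villani, C. (2009). *Optimal Transport: Old and New*. Springer, Berlin.

[21] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**, 857–883.
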